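# How Many Time Slots Does Byzantine-Resilient Over-the-Air Federated Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated learning (FL) can be protected against Byzantine clients by giving each of several groups its own time slot. We determine, up to logarithmic factors, the accuracy attainable with $G$ slots when the channel noise does not exceed the spread of the updates. Let a fraction $\alpha=B/N$ of the $N$ clients be Byzantine, and let the regular updates lie within $\delta$ of their mean. If the schedule is announced before transmission starts, the minimax mean squared error is $\delta^2(\alpha^2+\min\{\alpha/\sqrt G,\alpha B/G\})$, even with overlapping groups, arbitrary weights and any aggregation rule. If the schedule is disclosed gradually, the minimax error is $\delta^2(\alpha^2+\alpha/G)$. The second rate is attained by repeatedly splitting a random half of the groups after they have transmitted. For $B=\sqrt N$, an announced schedule thus needs nearly $N$ slots to match the accuracy of separate transmissions, while gradual disclosure needs about $\sqrt N$. Our upper bounds hold in every dimension and include channel noise. We also derive the corresponding upper and lower bounds on the learning error.

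## I. Introduction

In federated learning, a central server (CS) trains a model by repeatedly averaging updates computed by many clients. One Byzantine client can move this average anywhere. When the updates arrive separately, the CS can replace the average by Krum [2], the trimmed mean [3], the geometric median [4] or centered clipping [5].

Over-the-air computation saves bandwidth by letting the channel add the updates, but it also hides the individual vectors on which these rules operate. Sifaou and Li [1] proposed a compromise called ROTAF. The clients are split at random into $G$ groups, each group uses one slot, and the CS takes the geometric median of the group averages. For $G>2B$, they bound the asymptotic squared error on a $\mu$-strongly convex loss by a quantity of order at least $\delta^2/\mu^2$. Here $\delta$ bounds the deviation of every regular gradient from the mean. Resampling at rate $s$ reduces this bound by a factor of up to about $s$, and requires $G>2sB$.

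Later work on over-the-air FL chooses the groups by reputation, using trusted data at the CS [7]. Grouping is also used with secure aggregation [8], [9]. Bucketing [6] attains error $O(\alpha\delta^2)$ with $\alpha=B/N$, which is optimal if heterogeneity is bounded only on average. Client subsampling [10], [11] reduces the number of separate transmissions per round. Under the client-wise bound assumed in [1], however, separate transmissions allow the smaller error $\alpha^2\delta^2$. The lower bounds in [3], [6], [9], [12] do not restrict the CS to observing sums. To our knowledge, it was not known how many slots are needed to pass from $\alpha\delta^2$ to $\alpha^2\delta^2$.

We answer this question, and find that the answer depends on when the clients learn their groups. An attacker in a group of $s$ clients can hide an offset of order $\delta\sqrt s$. With an announced schedule, it can tune the offset to the inspection it will undergo. With gradual disclosure, it must transmit before learning whether its group will be split further. The groups that are split then form a representative sample, from which the CS can estimate and subtract the distortion in all the other groups.

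The estimator is a multilevel Monte Carlo sum [13], [14] over group sizes. Such sums over batch sizes were used against Byzantine clients in [15]. The closest idea we know is precision sampling [16], which estimates a sum of nonnegative terms from adversarial approximations of random precision. Our terms are vectors that may cancel, and we rely on the order of disclosure. Checking a random sample after a commitment is familiar from secure sensor networks [17]. Our lower bounds build on the hiding of a spike in a low-leverage coordinate [18] and on the divergence calculation for adaptive sensing [19].

Our contributions are the following.

1. We prove lower bounds for all announced and all sequential schedules. When $G$ is a small fraction of $B$, the sequential bound holds even for nonlinear encoders.
2. We construct schemes that match both bounds up to logarithmic factors. They use only plain group sums and do not require $G>2B$.
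3. We prove linear convergence of the resulting FL algorithm to a neighborhood of the optimum, and a converse for the whole training process.

Section II describes the model. Section III states the lower bounds, and Section IV develops and analyzes the schemes. Section V concludes. All proofs are in the Appendix.

## II. System Model

There are $N$ clients, of which at most $B\ge1$ are Byzantine. We write $\alpha=B/N$ and assume $\alpha\le1/8$. (In [1], this symbol denotes $B/G$.) Let $\mathcal R$ be the set of regular clients. In a given round, client $n\in\mathcal R$ holds an update $\mathbf x_n\in\mathbb R^p$, and the CS wants
$$\bar{\mathbf x}=\frac1{|\mathcal R|}\sum_{n\in\mathcal R}\mathbf x_n .$$

**Assumption 1.** For known constants $0<\delta\le K$ and every $n\in\mathcal R$, we have $\|\mathbf x_n-\bar{\mathbf x}\|\le\delta$ and $\|\mathbf x_n\|\le K$.

For exact local gradients, these are the outer variation and bounded gradient conditions of [1]. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

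### A. Analog transmission in $G$ slots

In slot $g$, the CS assigns a weight $a_{g,n}\in[-1,1]$ to each client. Weight zero means silence. After channel inversion and rescaling, the CS receives
$$\mathbf y_g=\sum_{n\in\mathcal R}a_{g,n}\mathbf x_n+\mathbf e_g+\mathbf z_g,\qquad \mathbf z_g\sim\mathcal N\Big(\mathbf 0,\frac{\nu^2}{p}\mathbf I_p\Big),\tag{1}$$
where $\mathbf e_g$ is the attackers' contribution and $\mathbf z_g$ is independent noise. As in the analysis of [1], all channels are assumed to exceed the truncation threshold $h_{\min}$. With power budget $P$ and receiver noise variance $\sigma^2$, we then have $\nu^2=p\sigma^2K^2/(Ph_{\min}^2)$.

A scheme consists of a randomized schedule and an estimator $\hat{\mathbf x}$. We distinguish two classes.

- **Announced schemes.** All weights are drawn and disclosed before the first slot. A round of ROTAF with public groups is an example, with or without resampling.
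- **Sequential schemes.** The weights of a slot may depend on earlier signals and fresh randomness. They are disclosed no later than the start of that slot.

### B. Byzantine attacks

The Byzantine set and the regular updates are fixed before the CS draws its randomness for the round. The attackers collude and have no power limit. They know the scheme, all updates, all past signals and all disclosed weights, but not the future random draws of the CS. As in [1], they affect only the slots in which they are scheduled. Thus $\mathbf e_g$ is arbitrary if some attacker has $a_{g,n}\neq0$, and is zero otherwise.

The error of a scheme is the supremum of $\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}\|^2$ over Byzantine sets, attacks and updates satisfying Assumption 1. Let $\mathcal E_{\rm ann}(G)$ and $\mathcal E_{\rm seq}(G)$ be the infima of this error over the two classes, with at most $G$ slots.

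## III. Limits of Byzantine-Resilient Aggregation

Define
$$\psi(G)=\min\Big\{\frac{\alpha}{\sqrt G},\ \frac{\alpha B}{G}\Big\}.$$

**Theorem 1.** *For all $G\ge1$, $p\ge1$ and $\nu\ge0$,*
$$\mathcal E_{\rm ann}(G)\gtrsim\delta^2\Big(\alpha^2+\frac{\psi(G)}{\ln N}\Big),\qquad \mathcal E_{\rm seq}(G)\gtrsim\delta^2\Big(\alpha^2+\frac{\alpha}{G\ln N}\Big).$$

The term $\alpha^2\delta^2$ is present even with separate transmissions. The other terms are the cost of observing sums. In the attacks used in the proof, each Byzantine client chooses one false update and then follows the protocol. Consistency checks between overlapping groups therefore cannot expose it.

Theorem 1 concerns the scalar precoding in (1). When slots are scarce, the sequential bound needs no such restriction and loses no logarithm.

**Theorem 2.** *Suppose that each scheduled regular client may send any function of its own update and of the messages of the CS, over a noiseless additive channel of any dimension. If $1\le G\le B/11000$, every sequential scheme has error $\gtrsim\delta^2(\alpha^2+\alpha/G)$.*

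## IV. Near-Optimal Byzantine-Resilient Schemes

### A. Algorithm development

All our weights are $0$ or $1$. We write $\mathbf y_S$ for the signal of a slot assigned to the set $S$. Let $m$ be the largest power of two not exceeding $1/(8\alpha)$, so that $m>1/(16\alpha)$. Set
$$\lambda=\ln\frac{NK}{\delta},\qquad \zeta=4\nu\sqrt\lambda,\qquad r(s)=\delta\min\{s,5\sqrt{\lambda s}\},\qquad \tau(s)=4\big(r(s)+\zeta\big).$$
Both schemes use the following two procedures.

**Pilot.** The CS draws $\lceil64\lambda\rceil$ independent uniform sets of $m$ clients and gives each one slot. It computes a geometric median $\mathbf c$ of the vectors $\mathbf y_S/m$.

**Tree decoder.** Take an ordered list of $M$ distinct clients and call it the block of depth $0$. Split each block into two consecutive halves whose sizes differ by at most one. If $2^j\le M$, this gives $2^j$ blocks at depth $j$, each of size at most $\lceil M/2^j\rceil$. Once every block of depth at most $j$ has transmitted, the CS computes from the bottom up:

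- For a block $S$ of depth $j$, let $\mathbf v_S$ be the projection of $\mathbf y_S$ onto the ball with center $|S|\mathbf c$ and radius $\tau(|S|)$.
- For a shallower block $S$ with halves $S'$ and $S''$, let $\mathbf v_S=\mathbf y_S$ if $\|\mathbf y_S-\mathbf v_{S'}-\mathbf v_{S''}\|\le3\zeta$. Otherwise let $\mathbf v_S=\mathbf v_{S'}+\mathbf v_{S''}$.

The *depth-$j$ estimate* of the list is the value at the root divided by $M$. The first rule limits the attackers' influence. The second keeps the noise of many small blocks from accumulating.

**Algorithm 1 (announced).**

1. Choose $J$ with $G/8<2^J\le G/4$, and let $M=\min\{N,\,2^J\lceil1/(\alpha\sqrt G)\rceil\}$.
2. Draw the pilot sets and one uniform list of $M$ distinct clients. Announce them.
3. Run the pilot, and give one slot to every block of depth at most $J$.
4. Output the depth-$J$ estimate, projected onto $\{\|\mathbf x\|\le K\}$.

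**Algorithm 2 (sequential).**

1. Let $k$ be the largest power of two not exceeding $G/(4\lambda)$, and let $J=\log_2\min\{k,m\}$.
2. Run the pilot. Draw $k$ independent uniform lists $\mathcal G_1,\dots,\mathcal G_k$, each of $m$ distinct clients. Set $I_0=\{1,\dots,k\}$.
3. For stages $j=0,\dots,J$:
   - For each $i\in I_j$, give one slot to every depth-$j$ block of $\mathcal G_i$. Compute the depth-$j$ estimate $\mathbf u_{i,j}$ of $\mathcal G_i$.
   - After these transmissions, if $j<J$, draw a uniformly random half $I_{j+1}$ of $I_j$.
4. Output the projection onto $\{\|\mathbf x\|\le K\}$ of
$$\frac1k\sum_{i\in I_0}\mathbf u_{i,0}+\sum_{j=1}^{J}\frac1{|I_j|}\sum_{i\in I_j}\big(\mathbf u_{i,j}-\mathbf u_{i,j-1}\big).\tag{2}$$

Every stage uses exactly $k$ slots. A regular client computes one update and sends it whenever it is scheduled. The schedule does not depend on the received signals, so the gain over announced schemes comes entirely from delaying its disclosure.

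### B. Aggregation error

**Theorem 3.** *Let Assumption 1 hold, and let $130\lambda\le G\le N$. Both algorithms use at most $G$ slots. Against every attack, Algorithm 1 satisfies*
$$\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}\|^2\lesssim\alpha^2\delta^2+\lambda\psi(G)\delta^2+\lambda^3\alpha^2\nu^2,\tag{3}$$
*and Algorithm 2 satisfies*
$$\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}\|^2\lesssim\alpha^2\delta^2+\lambda^3\frac{\alpha\delta^2}{G}+\lambda^3\alpha^2\nu^2.\tag{4}$$

For $\nu\le\delta$, Theorems 1 and 3 determine both minimax errors within a factor $O(\lambda^4)$. Table I gives the resulting slot counts. Its second row is the natural target when the clients are themselves a sample from a population, since sampling already costs up to $\delta^2/N$.

*Table I. Necessary and sufficient number of slots for $\nu\le\delta$, ignoring logarithmic factors in the error and in the count.*

| Target error | Announced | Sequential |
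|---|---|---|
| $\alpha^2\delta^2$ | $\min\{N,\ N^2/B^2\}$ | $N/B$ |
| $(\alpha^2+1/N)\delta^2$ | $\min\{B^2,\ N^2/B^2\}$ | $\min\{B,\ N/B\}\le\sqrt N$ |

For example, let $B=\sqrt N$ and $\nu=0$, with $K/\delta$ polynomial in $N$. Algorithm 2 reaches error $O(\delta^2/N)$ with $O(\sqrt N\ln^3N)$ slots. Any announced scheme with that error needs $\Omega(N/\ln^2N)$ slots, and so gains almost nothing from superposition.

### C. Convergence analysis

Let $f$ be the average of the regular losses $f_n$, and let $\mathbf w^*$ minimize $f$ over a closed convex set $\mathcal W$.

**Assumption 2.** The function $f$ is $\mu$-strongly convex and has $L$-Lipschitz gradient. At each $\mathbf w\in\mathcal W$, the regular clients compute independent unbiased stochastic gradients $\mathbf x_n$ such that, almost surely,
$$\|f_n'(\mathbf w)-f'(\mathbf w)\|\le\delta,\qquad\|\mathbf x_n-f_n'(\mathbf w)\|\le\kappa,\qquad\|\mathbf x_n\|\le K,$$
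where $K\ge2(\delta+\kappa)$.

The last two bounds are imposed only in mean square in [1].

**Theorem 4.** *Under Assumption 2, the following hold.*

*(a) Let $\mathbf w_0\in\mathcal W$. In round $t$, run either algorithm on the gradients at $\mathbf w_t$, with $\delta+2\kappa$ in place of $\delta$ and with $G$ as in Theorem 3. Let $\varepsilon^2$ be the resulting bound (3) or (4), including its constant. Let $\mathbf w_{t+1}$ be the projection of $\mathbf w_t-\hat{\mathbf x}_t/L$ onto $\mathcal W$. Then*
$$\mathbb E\|\mathbf w_t-\mathbf w^*\|^2\le\Big(1-\frac\mu L\Big)^t\|\mathbf w_0-\mathbf w^*\|^2+\frac2{\mu^2}\Big(\varepsilon^2+\frac{\kappa^2}{N-B}\Big).$$

*(b) Consider any algorithm that receives gradients through (1) in $T$ rounds of $G$ slots. Even for $\kappa=\nu=0$, its output $\hat{\mathbf w}$ has worst-case error*
$$\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2\gtrsim\frac{\delta^2}{\mu^2}\Big(\alpha^2+\frac{\alpha}{GT\ln N}\Big).$$
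*If the schedules of all rounds are announced at the start, $\alpha/(GT)$ can be replaced by $\psi(GT)$.*

With Algorithm 2, the heterogeneity term $\delta^2/\mu^2$ of [1, Theorem 1] becomes $(\alpha^2+\lambda^3\alpha/G)\delta^2/\mu^2$. The transient falls below this level after $L/\mu$ times a logarithmic number of rounds. For $\kappa=0$ and $\nu\le\delta$, part (b) then shows that the same total number of slots allows an improvement by at most $L/\mu$ times logarithmic factors.

## V. Conclusion

We have characterized, up to logarithmic factors, the trade-off between time slots and accuracy in grouped over-the-air aggregation. Overlapping groups and better aggregation rules cannot overcome the limit for announced schedules, but disclosing the schedule in logarithmically many stages does. The results concern orders of magnitude, and the constants have not been optimized. The exact logarithmic factors, the optimal dependence on strong channel noise, and the error attainable with a fixed number of stages remain open. Attackers that jam slots other than their own are outside the model.

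## Appendix

### A. Proof of Theorem 1

It suffices to treat $p=1$, since we may place all updates on one axis. We may also take $\nu=0$, since the CS can add noise itself.

Suppose first that $B$ clients follow the protocol with value $\delta$ and the others with value $0$. The CS cannot tell whether those $B$ clients are regular, in which case $\bar x=\alpha\delta$, or Byzantine, in which case $\bar x=0$. Its error is therefore at least $\alpha^2\delta^2/4$.

For the other terms, choose units in which $\delta^2=8\ln(200N)$. Let $Z\sim\mathcal N(0,\mathbf I_N)$, and let a bar on a vector denote the average of its $N$ entries. We compare two experiments. In both, every client $n$ follows the protocol with a value $V_n$.

- **Experiment 0.** All clients are regular and $V=Z$.
- **Experiment 1.** A Byzantine set of size at most $B$ is drawn independently of the randomness of the CS. The attackers choose an offset vector $\Delta$ supported on this set, and $V=Z-\theta\mathbf 1+\Delta$. The set, $\Delta$ and the randomness of the CS are jointly independent of $Z$.

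Let $\mathsf P_i$ be the joint law of the randomness of the CS, the received signals and $\bar V$ in Experiment $i$.

**Lemma 5.** *If $0<\theta\le1$, $\Pr(\bar\Delta\ge\theta/2)\ge3/4$ and $\mathrm{TV}(\mathsf P_0,\mathsf P_1)\le1/8$, then the scheme has error at least $\theta^2/144$.*

*Proof.* Let $A$ be the event $\hat x\le\bar V-\theta/4$. In Experiment 0 we have $\bar x=\bar V$, so $A$ implies $|\hat x-\bar x|\ge\theta/4$.

In Experiment 1 we have $\bar x=\bar V-\bar\Delta+(\bar Z_{\mathcal R}-\bar Z)$, where $\bar Z_{\mathcal R}$ is the average of $Z$ over $\mathcal R$. Given $\mathcal R$ and $\Delta$, the last difference is symmetric about zero. Hence $F=\{\bar x\le\bar V-\theta/2\}$ has probability at least $3/8$. On $F\setminus A$ we again have $|\hat x-\bar x|\ge\theta/4$. Moreover,
$$\Pr\nolimits_0(A)+\Pr\nolimits_1(F\setminus A)\ge\Pr\nolimits_1(F)-\mathrm{TV}(\mathsf P_0,\mathsf P_1)\ge\tfrac14 .$$
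So in one of the experiments, $|\hat x-\bar x|\ge\theta/4$ with probability at least $1/8$.

Since $\theta\le\delta/2$, Assumption 1 holds whenever $\max_n|Z_n|\le\delta/2$. This condition fails with probability at most $2Ne^{-\delta^2/8}=1/100$. Averaging over the admissible instances bounds the error below by $(1/8-1/100)\theta^2/16\ge\theta^2/144$. ∎

In the original units, the lemma gives error $\gtrsim\theta^2\delta^2/\ln N$. In both constructions below, $a=\theta/\alpha$.

**Announced schemes.** Set $\theta^2=\psi(G)/20$, that is,
$$a^2=\frac1{20}\min\Big\{\frac1{\alpha\sqrt G},\frac NG\Big\}.$$
Condition on the randomness of the CS. Let $Q$ be the orthogonal projector onto the span of $\mathbf 1$ and the $G$ weight vectors. Its rank $q$ is at most $2G$. The received signals and $\bar V$ are functions of $QV$.

Call client $n$ *exposed* if $a^2Q_{nn}>1$, and let $\mathcal H$ be the set of exposed clients. Since $\sum_nQ_{nn}=q$,
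$$|\mathcal H|\le a^2q\le N/10 .$$

Draw $n_1,\dots,n_B$ independently and uniformly, and declare these clients Byzantine. With $\mathbf 1_n$ denoting a coordinate vector, the attackers read the schedule and use
$$\Delta=\sum_{b=1}^B\Delta^{(b)},\qquad\Delta^{(b)}=\begin{cases}a\mathbf 1_{n_b},&n_b\notin\mathcal H,\\0,&n_b\in\mathcal H.\end{cases}$$
By Markov's inequality, with probability at least $4/5$ at most $B/2$ draws are exposed. In that case $\bar\Delta\ge\theta/2$.

Let $\xi_b=Q(\Delta^{(b)}-\mathbb E\Delta^{(b)})$. Since $\mathbb E\Delta=\theta(\mathbf 1-\mathbf 1_{\mathcal H})$,
$$QV=QZ+\xi_1+\dots+\xi_B-\theta Q\mathbf 1_{\mathcal H}.\tag{5}$$
The $\xi_b$ are independent, identically distributed and centered. We have $\|Q\Delta^{(b)}\|\le1$ by the definition of $\mathcal H$, so $\|\xi_b\|\le2$. Their covariance satisfies
$$\Sigma\preceq\frac{a^2}N\sum_nQ\mathbf 1_n\mathbf 1_n^{\top}Q=\frac{a^2}NQ .$$

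On the range of $Q$, the likelihood ratio of $QZ+\xi_1$ with respect to $QZ$ at a point $z$ is $\mathbb E\exp(\langle\xi_1,z\rangle-\|\xi_1\|^2/2)$. We square it, integrate, and use $e^x\le1+x+4x^2$ for $|x|\le4$. This gives
$$\chi^2(QZ+\xi_1\,\|\,QZ)=\mathbb Ee^{\langle\xi_1,\xi_1'\rangle}-1\le4\operatorname{tr}\Sigma^2\le\frac{4a^4q}{N^2},$$
where $\xi_1'$ is an independent copy of $\xi_1$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, we get $\mathrm{TV}(QZ+\xi_1,QZ)\le a^2\sqrt q/N$.

Adding the same independent vector to two random vectors cannot increase their total variation distance. Inserting the $\xi_b$ one at a time therefore costs at most $\alpha a^2\sqrt q$ in total. By Pinsker's inequality, the last term of (5) costs at most
$$\tfrac12\|\theta Q\mathbf 1_{\mathcal H}\|\le\tfrac12\theta a\sqrt q=\tfrac12\alpha a^2\sqrt q .$$
These bounds hold for every schedule, so
$$\mathrm{TV}(\mathsf P_0,\mathsf P_1)\le\tfrac32\alpha a^2\sqrt{2G}\le\frac{3\sqrt2}{40}<\frac18 .$$
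Lemma 5 now gives the first bound.

**Sequential schemes.** Set $\theta^2=\alpha/(16G)$. Draw a uniform set of exactly $B$ attackers, and let $\Delta$ equal $a$ on this set. Then $\bar\Delta=\theta$. The vector $d=\Delta-\theta\mathbf 1$ is orthogonal to $\mathbf 1$, and
$$\mathbb E\,dd^\top=a^2\alpha\,\frac{N-B}{N-1}\Big(\mathbf I-\frac{\mathbf 1\mathbf 1^\top}N\Big)\preceq a^2\alpha\,\mathbf I .$$

Reveal $\bar V$ first. It has the same law in both experiments. Orthogonalize each weight vector against $\mathbf 1$ and the earlier weight vectors, and normalize it to obtain $u_g$. Set $u_g=0$ if the remainder vanishes. Given the past, observing slot $g$ is equivalent to observing $\langle u_g,V\rangle$. For fixed $d$, its conditional law is $\mathcal N(\langle u_g,d\rangle,\|u_g\|^2)$.

Convexity and the chain rule for the Kullback–Leibler divergence give
$$\mathrm{KL}(\mathsf P_0\|\mathsf P_1)\le\frac12\sum_{g=1}^G\mathbb E_d\,\mathbb E_0\langle u_g,d\rangle^2\le\frac{Ga^2\alpha}2=\frac1{32}.$$
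The second inequality holds because the law of $u_g$ in Experiment 0 does not depend on $d$. Pinsker's inequality gives $\mathrm{TV}\le1/8$, and Lemma 5 completes the proof. ∎

### B. Proof of Theorem 2

The argument for the term $\alpha^2\delta^2$ applies unchanged. For the other term, let $\epsilon^2=\alpha/(120G)$. Make each client Byzantine independently with probability $\alpha/20$. Given a uniform sign $\omega$, draw the regular values independently from $\{\pm\delta/2\}$ with mean $\omega\epsilon\delta/2$. The attackers cancel the signal in every slot in which one of them is scheduled.

The CS can simulate its observations from the following oracle. If a scheduled set contains a previously revealed attacker, the oracle does nothing. Otherwise it goes through the unrevealed members one by one, reveals the status of each and the value of each regular one, and stops at the first attacker.

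Each slot reveals at most $20/\alpha$ new values in expectation. Each value contributes divergence $\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2$ between the two signs, and the statuses contribute none. The total divergence is thus at most $60G\epsilon^2/\alpha=1/2$. By Pinsker's inequality, $\omega\hat x\le0$ with probability at least $1/4$.

By Markov's inequality, there are more than $B$ attackers with probability at most $1/20$. Otherwise $|\mathcal R|\ge7N/8$, and Chebyshev's inequality gives
$$\Pr\big(\omega\bar x<\epsilon\delta/4\ \big|\ \mathcal R\big)\le\frac4{|\mathcal R|\epsilon^2}\le\frac{549\,G}B\le\frac1{20}.$$
So, with probability at least $3/20$, the instance is admissible and $|\hat x-\bar x|\ge\epsilon\delta/4$. ∎

### C. Proof of Theorem 3

We first count slots. Since $N\ge8$, we have $\lambda>2$ and $G>256$. The pilot uses at most $65\lambda\le G/2$ slots. The tree of Algorithm 1 uses $2^{J+1}-1\le G/2$ slots. In Algorithm 2, $J+1\le\log_2N\le2\lambda$, so the stages use $(J+1)k\le G/2$ slots.

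For the analysis, define $\mathbf x_n=\bar{\mathbf x}$ for each Byzantine $n$, and put $\mathbf h_S=\sum_{n\in S}\mathbf x_n$. The $N$ vectors now have mean $\bar{\mathbf x}$ and lie within $\delta$ of it. Let $b_S$ be the number of attackers in $S$, and let $\beta_S=\max\{b_S,1\}$. Call $S$ *clean* if $b_S=0$. For a uniform set of size $s$, the usual moment formulas for sampling without replacement give
$$\mathbb E\|\mathbf h_S/s-\bar{\mathbf x}\|^2\le\delta^2/s,\qquad\mathbb E\beta_S^2\le1+\alpha s+(\alpha s)^2.\tag{6}$$

**Lemma 6.** *There is an event $\Omega$ of probability at least $1-4e^{-2\lambda}$ on which:*

*(i) every scheduled set $S$ satisfies $\|\mathbf h_S-|S|\bar{\mathbf x}\|\le r(|S|)$;*

*(ii) the noise in every slot has norm at most $\zeta$;*

*(iii) $\|\mathbf c-\bar{\mathbf x}\|\le3(r(m)+\zeta)/m$.*

*Proof.* We use Pinelis' inequality [20, Theorem 3.5]. If a martingale in a Hilbert space starts at zero and has $s$ increments of norm at most $D$, then its final norm exceeds $t$ with probability at most $2\exp(-t^2/(2sD^2))$.

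The set scheduled in any given slot is uniform, with a deterministic size $s$. Claim (i) is trivial if $s=N$. Otherwise, expose the members one at a time. The $i$th increment of the Doob martingale of $\mathbf h_S-s\bar{\mathbf x}$ is $(N-s)/(N-i)$ times the difference between the $i$th vector and its conditional mean. Its norm is at most $2\delta$. Hence $\|\mathbf h_S-s\bar{\mathbf x}\|>5\delta\sqrt{\lambda s}$ has probability at most $2e^{-3\lambda}$. The bound $s\delta$ always holds.

By Gaussian concentration, $\|\mathbf z_g\|\le\nu(1+\sqrt{6\lambda})\le\zeta$ except with probability $e^{-3\lambda}$. There are at most $N\le e^\lambda$ slots, so (i) or (ii) fails with probability at most $3e^{-2\lambda}$.

The pilot sets are independent, and each contains an attacker with probability at most $\alpha m\le1/8$. By Hoeffding's inequality, at least three quarters of them are clean, except with probability $e^{-2\lambda}$. If three quarters of a family of points lie within $\rho$ of a given point, their geometric median lies within $3\rho$ of it [4, Lemma 2]. Taking $\rho=(r(m)+\zeta)/m$ proves (iii). ∎

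The final projection cannot increase the error, and it keeps the error below $2K$. The complement of $\Omega$ therefore contributes at most $16K^2e^{-2\lambda}=16\delta^2/N^2\le16\alpha^2\delta^2$. It remains to bound the error on $\Omega$ before projection.

**Lemma 7.** *Let $\mathbf u$ be the depth-$j$ estimate of a list $\mathcal G$ of $M$ clients, and suppose that $s=\lceil M/2^j\rceil\le m$. On $\Omega$,*
$$\|M\mathbf u-\mathbf h_{\mathcal G}\|\le\beta_{\mathcal G}\,\Gamma(s,j),\qquad\text{where }\ \Gamma(s,j)=2\tau(s)+4j\zeta .$$

*Proof.* Let $S$ be a block of depth $j$. Since $r(x)/x$ is nonincreasing and $|S|\le m$, Lemma 6 gives $\|\mathbf h_S-|S|\mathbf c\|\le4r(|S|)+3\zeta$. Thus $\mathbf h_S$ lies in the ball used by the decoder, which gives $\|\mathbf v_S-\mathbf h_S\|\le2\tau(s)$. If $S$ is clean, $\mathbf y_S$ also lies in this ball, and so $\mathbf v_S=\mathbf y_S$.

For a clean block of smaller depth, $\mathbf y_S-\mathbf y_{S'}-\mathbf y_{S''}$ consists of three noise vectors. By induction, every clean block has $\mathbf v_S=\mathbf y_S$, and hence error at most $\zeta$.

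We claim that a block $S$ of depth $j-\ell$ with $b_S\ge1$ has error at most $b_S(2\tau(s)+4\ell\zeta)$. The case $\ell=0$ was shown above. For $\ell\ge1$, the decoder ensures $\|\mathbf v_S-\mathbf v_{S'}-\mathbf v_{S''}\|\le3\zeta$, and at most one half is clean. By induction, the error is at most
$$b_S\big(2\tau(s)+4(\ell-1)\zeta\big)+\zeta+3\zeta\le b_S\big(2\tau(s)+4\ell\zeta\big).$$
Taking $\ell=j$ proves the lemma when $b_{\mathcal G}\ge1$. For a clean list it follows from $\zeta\le\Gamma(s,j)$. ∎

All depths are at most $2\lambda$, so
$$\Gamma(s,j)^2\lesssim r(s)^2+\lambda^3\nu^2.\tag{7}$$

**Algorithm 1.** We have $2^J\le M$. The size $s=\lceil M/2^J\rceil$ satisfies $s\le\lceil1/(\alpha\sqrt G)\rceil\le m$, because $\sqrt G>16$. Also $\alpha M\ge\min\{B,\sqrt G/8\}\ge1$, so (6) gives $\mathbb E\beta_{\mathcal G}^2\le3\alpha^2M^2$. By Lemma 7 and (7),
$$\mathbb E\big[\mathbb 1_\Omega\|\mathbf u-\mathbf h_{\mathcal G}/M\|^2\big]\lesssim\alpha^2r(s)^2+\lambda^3\alpha^2\nu^2 .$$
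If $s=1$, then $r(s)=\delta$. If $s\ge2$, then $s\le2(s-1)\le2\min\{1/(\alpha\sqrt G),\,8N/G\}$, and so $\alpha^2r(s)^2\lesssim\lambda\psi(G)\delta^2$.

The sampling error $\mathbf h_{\mathcal G}/M-\bar{\mathbf x}$ vanishes if $M=N$. Otherwise $\sqrt G/(8\alpha)\le M<N$, which forces $\sqrt G<8B$. By (6), its mean square is then at most $8\alpha\delta^2/\sqrt G\le64\psi(G)\delta^2$. This proves (3).

**Algorithm 2.** Write $\mathbf H_i=\mathbf h_{\mathcal G_i}/m$ and $\Gamma_j=\Gamma(m/2^j,j)$. For $i\in I_j$, let $\mathbf E_{i,j}$ be the projection of $\mathbf u_{i,j}-\mathbf H_i$ onto the ball of radius $\beta_{\mathcal G_i}\Gamma_j/m$ about the origin. By Lemma 7, this projection changes nothing on $\Omega$. It lets us take expectations without conditioning on $\Omega$.

For $I\subseteq I_j$, let $\bar{\mathbf E}_j(I)$ be the average of $\mathbf E_{i,j}$ over $i\in I$. On $\Omega$, the vector (2) equals
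$$\frac1k\sum_{i=1}^k\mathbf H_i+\bar{\mathbf E}_J(I_J)+\sum_{j=0}^{J-1}\mathbf D_j,\qquad\mathbf D_j=\bar{\mathbf E}_j(I_j)-\bar{\mathbf E}_j(I_{j+1}).\tag{8}$$
The sets $I_j$ are independent of the lists, and $\mathbb E\beta_{\mathcal G_i}^2\le2$ by (6). Hence
$$\mathbb E\Big[\frac1{|I_j|}\sum_{i\in I_j}\|\mathbf E_{i,j}\|^2\Big]\le\frac{2\Gamma_j^2}{m^2}.\tag{9}$$

We bound the three parts of (8) in turn. First, the lists are independent and $\mathbb E\mathbf H_i=\bar{\mathbf x}$. By (6), the first part has mean squared distance at most $\delta^2/(km)$ from $\bar{\mathbf x}$.

Second, either $2^J=m$ and $r(m/2^J)=\delta$, or $2^J=k$ and $r(m/2^J)^2\le25\lambda\delta^2m/k$. In both cases, Jensen's inequality, (7) and (9) give
$$\mathbb E\|\bar{\mathbf E}_J(I_J)\|^2\lesssim\frac{\delta^2}{m^2}+\frac{\lambda\delta^2}{km}+\frac{\lambda^3\nu^2}{m^2}.$$

The third part is where delayed disclosure is used. Let $\mathcal F_j$ contain everything that has happened by the end of the transmissions of stage $j$, including the attackers' choices. The vectors $\mathbf E_{i,j}$ are $\mathcal F_j$-measurable. Given $\mathcal F_j$, the set $I_{j+1}$ is a uniform half of $I_j$. Therefore $\mathbb E[\mathbf D_j\mid\mathcal F_j]=\mathbf 0$ for every attack. Since $\mathbf D_j$ is $\mathcal F_{j+1}$-measurable, the $\mathbf D_j$ are orthogonal in mean square.

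The variance of a sample mean without replacement is at most the population second moment divided by the sample size, which here is $k/2^{j+1}$. With (7) and (9), we obtain
$$\mathbb E\Big\|\sum_{j<J}\mathbf D_j\Big\|^2\le\sum_{j<J}\frac{2^{j+2}\Gamma_j^2}{km^2}\lesssim\sum_{j<J}\frac{2^j}{km^2}\Big(\frac{\lambda\delta^2m}{2^j}+\lambda^3\nu^2\Big)\le\frac{J\lambda\delta^2}{km}+\frac{\lambda^3\nu^2}{m^2},$$
where the last step uses $2^J\le k$.

Substituting $J\le2\lambda$, $k>G/(8\lambda)$ and $m>1/(16\alpha)$ in the three bounds proves (4). ∎

### D. Proof of Theorem 4

(a) Condition on the past. The stochastic gradients lie within $\delta+2\kappa$ of their mean, and this mean has mean squared distance at most $\kappa^2/(N-B)$ from $f'(\mathbf w_t)$. By Theorem 3, the vector $\mathbf d_t=\hat{\mathbf x}_t-f'(\mathbf w_t)$ satisfies
$$\mathbb E\|\mathbf d_t\|^2\le2\varepsilon^2+\frac{2\kappa^2}{N-B}.$$

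Put $\gamma=1-\mu/L$. The map $\mathbf w\mapsto\mathbf w-f'(\mathbf w)/L$ is $\gamma$-Lipschitz. Projection onto $\mathcal W$ is nonexpansive, and the composition of the two maps fixes $\mathbf w^*$. Hence
$$\|\mathbf w_{t+1}-\mathbf w^*\|\le\gamma\|\mathbf w_t-\mathbf w^*\|+(1-\gamma)\|\mathbf d_t\|/\mu .$$
Convexity of the square gives
$$\|\mathbf w_{t+1}-\mathbf w^*\|^2\le\gamma\|\mathbf w_t-\mathbf w^*\|^2+(1-\gamma)\|\mathbf d_t\|^2/\mu^2 .$$
Taking expectations and iterating proves the claim.

(b) The instances used to prove Theorem 1 are scalar, with regular values $|x_n|\le\delta$. Given such an instance, set $f_n(w)=\mu w^2/2-x_nw$ and $\mathcal W=[-\delta/\mu,\delta/\mu]$. Assumption 2 holds with exact gradients, and $w^*=\bar x/\mu$.

An attacker with false value $V_n$ sends $\mu w-V_n$ in place of the gradient $\mu w-x_n$. The CS knows $w$ and the weights, so each slot carries exactly the information of one slot in the aggregation problem. Thus $\mu\hat w$ is an estimator of $\bar x$ based on $GT$ slots, and the attacks of Appendix A give both bounds. ∎
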